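# Leverage Score Oracles, Adaptivity, and the Limits of Group Leverage Score Overestimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jambulapati, Liu, and Sidford sparsify a rank $r$ hypergraph in dimension $n$ by sampling from *group leverage score overestimates*, which they obtain from $O(\log r)$ approximate leverage score computations. We determine how far this reduction can be improved.

We show that $O(\log r/\log\log r)$ constant-factor leverage score computations suffice, and that this is optimal for algorithms which see a matrix hypergraph only through approximate leverage scores. The lower bound holds once $n\ge\mathrm{poly}\log r$. It allows randomization, accuracy $1/\mathrm{poly}\log r$, and any method of producing a sparsifier with $n\cdot\mathrm{poly}\log r$ hyperedges.

We also answer their question of whether their overestimates dominate the optimal group leverage scores. They do not. After $T\ge\log r$ iterations with exact leverage scores, the worst-case shortfall is a factor of $\Theta(1+n\log r/T)$, already for weighted hypergraphs of rank $r\ge 6$ on $n\ge 2r$ vertices. For matrix hypergraphs, the least total of dominating scores that an algorithm can guarantee from any number of $(1+\delta)$-approximate leverage score computations, $\delta\le1$, is $\Theta(n+\delta n^2)$.

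## 1 Introduction

A *matrix hypergraph* $\mathcal G$ consists of nonzero rows $a_1,\dots,a_m\in\mathbb R^n$ and a partition of $[m]$ into groups, or *hyperedges*, $S_1,\dots,S_k$. It has *rank* $r$ if all $|S_i|\le r$, and its *energy* is
$$f_{\mathcal G}(x)=\sum_{i\in[k]}f_i(x),\qquad f_i(x)=\max_{j\in S_i}\langle a_j,x\rangle^2 .$$
An ordinary weighted hypergraph is the special case in which a hyperedge of weight $v$ contributes a row $\sqrt v\,(e_a-e_b)$ for each pair of its vertices. A *$C$-approximate sparsifier* is a nonnegative combination $\sum_i v_if_i$ that is within a factor $C$ of $f_{\mathcal G}$ everywhere. Its size is the number of nonzero $v_i$.

Jambulapati, Liu, and Sidford [JLS23] construct sparsifiers in two steps. First, $O(\log r)$ iterations of a multiplicative update, each using one approximate leverage score computation, produce *$O(n)$-overestimates*: certified importance scores $\tau\in\mathbb R^k_{\ge0}$ of total $O(n)$. Second, hyperedges are sampled in proportion to $\tau$. The second step has since been sharpened, and gives $(1+\varepsilon)$-approximate sparsifiers of size $O(n\varepsilon^{-2}\log n)$ for ordinary hypergraphs [LZ26]. This paper gives tight bounds for the first step.

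Our main result is that almost all of its adaptivity is necessary, even if one abandons overestimates and sampling. A *$\delta$-oracle* returns the leverage scores of any reweighting of the rows to within a factor $1+\delta$ (Definition 1.3).

**Theorem 1 (Round lower bound).** *Let $r$ be sufficiently large, $K,q\ge1$, $\delta\in(0,1]$, $X=\lceil Kq\delta^{-1}\log r\rceil$, and $n\ge X^{15}$. Consider a randomized algorithm that accesses the rows only through $T$ rounds of at most $q$ calls to a $\delta$-oracle. Suppose that on every rank $r$ matrix hypergraph in $\mathbb R^n$ with at most $X^2n$ hyperedges, with probability at least $2/3$, it outputs either a $2$-approximate sparsifier of size at most $Kn$ or $Kn$-overestimates. Then*
$$T+1>\frac{\log r}{140\log X}.$$

When $K$, $q$, and $1/\delta$ are polylogarithmic in $r$, this is $\Omega(\log r/\log\log r)$. The $\log\log r$ is not a loss in the proof.

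**Theorem 2 (Matching algorithm).** *For $r\ge16$, a deterministic algorithm computes $64n$-overestimates and their weights for any rank $r$ matrix hypergraph using $O(\log r/\log\log r)$ calls to a $1$-oracle and $O(m)$ arithmetic operations per call.*

Combining both theorems with [JLS23, Theorem 4], the number of calls to a $1$-oracle needed for $Kn$-overestimates is $\Theta(\log r/\log(K\log r))$. This holds for large $r$, for $n$ as in Theorem 1, and for $64\le K\le r^c$, where $c>0$ is an absolute constant.

Next we ask what the overestimates estimate. Every hypergraph has canonical *optimal group leverage scores* $\tau^*$, defined by determinant maximization. In [JLS23, Section 2] it is posed as an open problem whether the output of their iteration satisfies $\tau\ge\tau^*$. With their choice $T=\Theta(\log r)$, this fails by a factor of $\Theta(n)$.

**Theorem 3 (Failure of domination).** *Let $r\ge6$, $n\ge2r$, and $T\ge\log r$. Let $\tau$ be the output of [JLS23, Algorithm 2] after $T$ iterations with exact leverage scores. Over ordinary weighted hypergraphs with $n$ vertices and hyperedges of at most $r$ vertices, the supremum of $\max_i\tau^*_i/\tau_i$ is $\Theta(1+n\log r/T)$.*

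For matrix hypergraphs, no other use of approximate leverage scores repairs this.

**Theorem 4 (The price of domination).** *Let $r\ge2$ and $\delta\in(0,1]$. With $O(\delta^{-1}\log r)$ calls to a $\delta$-oracle one can compute $\tau\ge\tau^*$ with $\|\tau\|_1=O(n+\delta n^2)$ for any rank $r$ matrix hypergraph. Conversely, suppose a randomized algorithm accesses the rows only through a $\delta$-oracle, with any number of calls. If on every rank $2$ matrix hypergraph in $\mathbb R^n$ it outputs $\tau\ge\tau^*$ with $\|\tau\|_1\le\nu$ with probability at least $2/3$, then $\nu=\Omega(n+\delta n^2)$.*

**Paper Organization.** The rest of the introduction fixes definitions, outlines the proofs, and discusses earlier work. Section 2 proves Theorem 2. As a warmup for the main lower bound, Section 3 shows that the trade-off in [JLS23] is essentially optimal when the oracle only overestimates leverage scores. Section 4 proves Theorem 1, and Section 5 proves Theorems 3 and 4.

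### 1.1 General Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the Loewner order. For $w\in\mathbb R^m_{\ge0}$ let
$$\mathbf M(w)=\sum_j w_ja_ja_j^\top,\qquad \ell_j(w)=a_j^\top\mathbf M(w)^\dagger a_j,\qquad \sigma_j(w)=w_j\ell_j(w).$$
The $\sigma_j(w)$ are the *leverage scores*, and they sum to the rank of $\mathbf M(w)$. Inverses and determinants are taken on the span of the rows, whose dimension we denote by $n'\le n$.

### 1.2 Overestimates and Optimal Group Leverage Scores

Call $w\in\mathbb R^m_{\ge0}$ *feasible* if it sums to $1$ on every group.

**Definition 1.1 (Overestimates [JLS23]).** A vector $\tau\in\mathbb R^k_{\ge0}$ forms *$\nu$-overestimates* if $\|\tau\|_1\le\nu$ and there are feasible *weights* $w$ with $a_ja_j^\top\preceq\tau_i\mathbf M(w)$ for all $i$ and $j\in S_i$.

The last condition says that $a_j$ is in the range of $\mathbf M(w)$ and $\ell_j(w)\le\tau_i$. Since $x^\top\mathbf M(w)x\le f_{\mathcal G}(x)$ for feasible $w$, overestimates satisfy
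$$f_i(x)\le\tau_if_{\mathcal G}(x)\quad\text{for all }x.\tag{1}$$

Let $w^*$ maximize $\log\det\mathbf M(w)$ over feasible $w$. The matrix $\mathbf M_*=\mathbf M(w^*)$ is unique by strict concavity, and the *optimal group leverage scores* are $\tau_i^*=\max_{j\in S_i}\ell_j(w^*)$. The objective is concave with gradient $\ell(w)$. Hence a feasible $w$ with $\mathbf M(w)$ invertible is optimal exactly when
$$\text{in each group, } w \text{ is supported on rows maximizing }\ell_j(w).\tag{2}$$
In particular, $\|\tau^*\|_1=n'$.

**Lemma 1.2.** *If $\tau$ are $\nu$-overestimates with weights $w$, then*
$$\log\det\mathbf M_*-\log\det\mathbf M(w)\le n'\log(\nu/n')\qquad\text{and}\qquad\tau^*\le(2+\nu-n')\,\tau .$$

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_{n'}$ be the eigenvalues of $\mathbf M_*^{-1}\mathbf M(w)$. Then
$$\sum_l\lambda_l=\sum_jw_j\ell_j(w^*)\le n',\qquad\sum_l\lambda_l^{-1}=\sum_jw_j^*\ell_j(w)\le\nu .$$
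The first claim is AM–GM for the $\lambda_l^{-1}$. The terms $\lambda_l+\lambda_l^{-1}-2$ are nonnegative and sum to at most $\nu-n'$, so $\lambda_1\le2+\nu-n'$. The second claim follows from $a_ja_j^\top\preceq\tau_i\mathbf M(w)\preceq\tau_i\lambda_1\mathbf M_*$. ∎

### 1.3 Leverage Score Oracles

**Definition 1.3 (Oracles).** On input $w\in\mathbb R^m_{\ge0}$, a *$\delta$-oracle* returns $\tilde\sigma$ with $\sigma(w)\le\tilde\sigma\le(1+\delta)\sigma(w)$. A *$\nu$-overestimator* returns $\tilde\sigma\ge\sigma(w)$ with $\|\tilde\sigma\|_1\le\nu$.

An oracle algorithm knows $n$ and the partition, and may use unlimited computation. It must work for all valid answers, which may depend on earlier queries. The queries of a round are chosen before any of them is answered.

A $\delta$-oracle is a $(1+\delta)n'$-overestimator. The algorithms invoked in [JLS23, Theorem 3] implement a $\delta$-oracle with high probability, at a cost polynomial in $1/\delta$.

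Algorithm 2 of [JLS23] starts from $w^{(1)}$ uniform on each group. For $t=1,\dots,T$ it queries $w^{(t)}$, receives $\tilde\sigma^{(t)}$, and normalizes $\tilde\sigma^{(t)}$ within each group to get $w^{(t+1)}$. It outputs
$$\tau_i=\frac{r^{1/T}}{T}\sum_{t=1}^T\sum_{j\in S_i}\tilde\sigma_j^{(t)}.\tag{3}$$

**Lemma 1.4 ([JLS23, Theorem 4]).** *With a $\nu$-overestimator, (3) gives $r^{1/T}\nu$-overestimates with weights $\frac1T\sum_{t=1}^T w^{(t)}$.*

### 1.4 Overview of the Proofs

The lower bound sorts the rows into levels of geometrically decreasing size. A row is isotropic noise plus a long spike in a random subspace attached to its level. Every sparsifier must keep the hyperedges that contain a row of the last level.

If an algorithm spreads weight over the rows it has not yet classified, the most common remaining level dominates $\mathbf M(w)$. All rarer levels then receive nearly the same score, so one round exposes one level.

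The difficulty is that a query may concentrate its weight on few rows. Then $\mathbf M(w)$ is ill-conditioned, and the answers leak projections of every row. We show that the leak is confined to polylogarithmically many directions. We reveal those projections outright, and prove that they barely change the conditional distribution of the levels.

The algorithm multiplies the weights of high-scoring rows by about $\sqrt{\log r}$ at a time. Whenever this step is unavailable, the same rows increase the determinant of a second solution. After a warm start, this can happen only $o(\log r/\log\log r)$ times.

### 1.5 Related Work

**Hypergraph sparsification.** Balanced weight assignments were introduced in [KKTY21]. The size bound $O(n\varepsilon^{-2}\log n\log r)$ is due independently to [JLS23] and [Lee23], and Liu and Zhang [LZ26] removed the $\log r$. Their sampler also uses overestimates. Theorem 2 can supply these through the star reduction of [JLS23, Theorem 6].

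**John ellipsoids and Lewis weights.** With one group, Definition 1.1 describes an approximate John ellipsoid. Cohen, Cousins, Lee, and Yang [CCLY19] compute a constant-factor one with $O(\log(m/n))$ leverage score computations, and their iteration is the origin of (3). Theorem 2 improves this count when $m\ge n^2$. Li et al. [LYJGH26] study the dependence on accuracy, and show that uniform averaging can converge as slowly as $1/T$. Overestimates were extended to block norms in [MO23], building on [JLLS23]. We know of no earlier rank-dependent lower bound for general oracle algorithms, and no earlier answer to the domination question.

**Techniques.** Hidden partitions that are exposed one layer per round appear in [KUW88, BS18]. Handling adaptive linear measurements by rotation invariance is standard in query lower bounds, as in [BHSW20]. Our algorithm combines reweighting in the style of Clarkson [Cla95] with determinant-increasing steps in the style of Khachiyan [Kha96].

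**Future work.** Theorem 1 concerns oracle access to matrix hypergraphs, and is not a running time lower bound. We do not know whether it extends to exact leverage scores or to ordinary hypergraphs.

## 2 Overestimates from Fewer Leverage Score Computations

Set $L=\max\{16,\sqrt{\log r}\}$ and $T=\lceil4\log r/\log L\rceil$. The algorithm maintains two feasible vectors $u$ and $w$.

> **Algorithm 1.** *Input:* a $1$-oracle for a rank $r$ matrix hypergraph.
>
> 1. Let $u$ be the weights from Lemma 1.4 after $T$ iterations. Let $w$ be uniform on each group.
> 2. Repeat until $T$ pairs have been recorded:
>    - Query $z=u+w$ and set $\tilde\ell_j=\tilde\sigma_j/z_j$.
>    - In each group $S_i$, find a threshold $\lambda_i\in\{\tilde\ell_j:j\in S_i\}$ and values $0\le v_j\le w_j$ of total $1/L$, with $v_j=w_j$ if $\tilde\ell_j>\lambda_i$ and $v_j=0$ if $\tilde\ell_j<\lambda_i$.
>    - *Volume step:* if $\|\lambda\|_1>8n$, set $u\gets(u+v)/(1+1/L)$.
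>    - *Boosting step:* otherwise, record $(\lambda,z)$ and set $w\gets(w+Lv)/2$.
> 3. From the recorded pairs $(\lambda^{(t)},z^{(t)})$, return $\tau=\frac8T\sum_t\lambda^{(t)}$ and $\bar w=\frac1{2T}\sum_tz^{(t)}$.

Both updates preserve feasibility, and $w$ stays positive. Each threshold is a weighted quantile, so an iteration takes $O(m)$ operations. Throughout, $\ell_j(z)\le\tilde\ell_j\le2\ell_j(z)$.

**Lemma 2.1.** *There are at most $L\log L$ volume steps.*

*Proof.* In a volume step, let $\mathbf Y=\mathbf M(v)^{1/2}\mathbf M(z)^{-1}\mathbf M(v)^{1/2}$. Since $v\le z$, we have $0\preceq\mathbf Y\preceq\mathbf I$. Since $u\le z$,
$$\log\frac{\det\mathbf M(u+v)}{\det\mathbf M(u)}\ge\log\det(\mathbf I+\mathbf Y)\ge\frac12\operatorname{tr}\mathbf Y=\frac12\sum_jv_j\ell_j(z)\ge\frac{\|\lambda\|_1}{4L}>\frac{2n}L .$$
Dividing by $1+1/L$ loses at most $n/L$, so the step raises $\log\det\mathbf M(u)$ by at least $n/L$. By Lemmas 1.2 and 1.4, this quantity starts within $n\log(2r^{1/T})\le n\log L$ of its maximum. ∎

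*Proof of Theorem 2.* The number of calls is at most $2T+L\log L=O(\log r/\log\log r)$. Also $\bar w$ is feasible and $\|\tau\|_1\le64n$.

Fix $j\in S_i$, and suppose that $\tilde\ell_j>\lambda_i$ in $b$ of the boosting steps. These steps multiply $w_j$ by at least $L/2$, and the other boosting steps multiply it by at least $1/2$. Therefore $r^{-1}2^{-T}L^b\le1$, and
$$b\le\frac{\log r+T\log2}{\log L}\le\frac T2 .$$
So there is a set $I$ of at least $T/2$ recorded steps in which $a_ja_j^\top\preceq\lambda_i^{(t)}\mathbf M(z^{(t)})$. By Cauchy–Schwarz,
$$\mathbf M(\bar w)\succeq\frac1{2T}\sum_{t\in I}\frac{a_ja_j^\top}{\lambda_i^{(t)}}\succeq\frac1{2T}\cdot\frac{(T/2)^2}{\sum_t\lambda_i^{(t)}}\,a_ja_j^\top=\frac{a_ja_j^\top}{\tau_i}.\qquad∎$$

## 3 Lower Bound for One-Sided Oracles

Lemma 2.1 uses that a row with a large reported score really has a large score. Without this guarantee, the factor $r^{1/T}$ of Lemma 1.4 is optimal up to a constant and one call.

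**Theorem 5.** *Let $K\ge1$. Suppose a randomized algorithm makes $T$ calls to a $2n$-overestimator and, on every rank $r$ matrix hypergraph in $\mathbb R^n$, outputs $Kn$-overestimates together with their weights with probability at least $2/3$. Then $K\ge r^{1/(T+1)}/12$.*

*Proof.* Let $\Lambda=4K$. For $i\in[n]$, group $S_i$ has $r$ rows equal to $e_i$, except that an independent uniformly random row $j_i$ equals $\sqrt\Lambda\,e_i$.

Suppose a query $w$ has total weight $W>0$ on $S_i$; if $W=0$, answer zero there. Using only $w$, partition $S_i$ greedily into classes that are singletons or have weight at most $W/\Lambda$, so that all classes but one have weight at least $W/(2\Lambda)$. There are at most $9K$ classes. Answer $w_j/W$ on each row, and add $\min\{1,\Lambda w_j/W\}$ on the rows in the class of $j_i$. These answers dominate the leverage scores and total at most $2$ on $S_i$.

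Let $(\tau,\bar w)$ be a correct output. At least half of the groups have $\tau_i\le2K$. For these, $\Lambda\le2K(1+\Lambda\bar w_{j_i})$, so $\bar w_{j_i}\ge1/\Lambda$. Thus some $i$ has $\Pr[\bar w_{j_i}\ge1/\Lambda]\ge1/3$.

Fix the algorithm's coins and all $j_{i'}$ with $i'\ne i$. As $j_i$ varies there are at most $(9K)^T$ transcripts, and each feasible output has at most $\Lambda$ rows of $S_i$ with weight at least $1/\Lambda$. Hence $1/3\le4K(9K)^T/r$, which gives $r\le(12K)^{T+1}$. ∎

## 4 Lower Bound for Two-Sided Oracles

In this section we prove Theorem 1. Assume for contradiction that $T+1\le\log r/(140\log X)$. Then $T+1\le X\le r^{1/140}$ and $Tq\le X$. We may assume each round has exactly $q$ calls.

Asymptotics are as $r\to\infty$, uniformly in the other parameters; note that $X\ge\log r$. A probability is *negligible* if it is $\exp(-\Omega(\log^2r))$, so a union of $\mathrm{poly}(r)$ negligible events is negligible. We use the following standard facts about a standard Gaussian vector $g\in\mathbb R^l$.

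- **(G1)** $\Pr[\|g\|^2\le l/4]\le e^{-l/4}$.
- **(G2)** If $C$ is convex and symmetric, then $\Pr[y+g\in C]\le\Pr[g\in C]$ for every $y$. The same holds for any linear image of $g$ [And55].
- **(G3)** If $\varphi\ge0$ is $1$-Lipschitz, then $|\varphi(g)-(\mathbb E\varphi(g)^2)^{1/2}|\le1+t$ except with probability $2e^{-t^2/2}$. This is Gaussian concentration together with $\operatorname{Var}\varphi(g)\le1$.
- **(G4)** For $l\le d$, the singular values of a standard Gaussian $l\times d$ matrix lie within $\sqrt l+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ [DS01].

### 4.1 The Hard Distribution

We first work in dimension $n_0$. Without optimizing exponents, set
$$D=X^3,\quad d=X^{13},\quad n_0=X^{15},\quad h=X^{16},\quad k=X^{17},\quad\Lambda=X^{48}.$$
There are $k$ groups of $r$ rows each, so $m=kr\le r^2$. Let
$$\theta=(X/m)^{1/(T+1)}\le r^{-1/(T+1)}\le X^{-140}.$$
Each row independently receives a *level* $s(j)\in\{0,\dots,T+1\}$ with $\Pr[s(j)\ge s]=\theta^s$. Draw independent standard Gaussian matrices $\mathbf G_0,\dots,\mathbf G_{T+1}\in\mathbb R^{n_0\times d}$ and vectors $g_j\in\mathbb R^d$, $\xi_j\in\mathbb R^{n_0}$. Define
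$$a_j=\xi_j+\sqrt{\Lambda/d}\;\mathbf G_{s(j)}g_j,\qquad\rho_j=1+\Lambda\|g_j\|^2/d .$$
We call $a_j-\xi_j$ the *spike* of row $j$. A row of level $T+1$ is a *needle*, and the expected number of needles is $X$.

Almost surely, every $n_0$ rows are linearly independent. Given $g_j$, the row $a_j$ has law $N(0,\rho_j\mathbf I)$. So by (G3), except with negligible probability, every $j$ satisfies
$$\rho_j=(1\pm o(\delta))(1+\Lambda),\qquad\|\xi_j\|^2\le4n_0,\qquad n_0\Lambda/2\le\|a_j\|^2\le2n_0\Lambda .\tag{4}$$

**Lemma 4.1 (Needles are necessary).** *With probability $1-o(1)$, each hyperedge $S_i$ containing a needle belongs to every $2$-approximate sparsifier and has $\tau_i\ge1/2$ in all overestimates.*

*Proof.* With probability $1-o(1)$ there are at most $X^2$ needles. Fix such levels and a needle $j\in S_i$. Let $F$ be spanned by the columns of $\mathbf G_0,\dots,\mathbf G_T$ and the spikes of the other needles, so $\dim F\le n_0/2$.

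Let $g'$ be the component of $g_j$ orthogonal to the vectors $g_{j'}$ of the other needles. Then $\mathbf G_{T+1}(g_j-g')\in F$. Given all the $g$'s, the vector $\mathbf G_{T+1}g'$ has law $N(0,\|g'\|^2\mathbf I)$ and is independent of $F$. Applying (G1) twice, the spike of $j$ is at distance at least $\sqrt\Lambda$ from $F$, except with negligible probability.

Let $x$ be the unit vector along the component of this spike orthogonal to $F$. By (4), $f_i(x)\ge\Lambda/2$, while $f_{i'}(x)\le4n_0$ for $i'\ne i$. Now (1) gives $\tau_i\ge1/2$.

Let $v$ be the weights of a $2$-approximate sparsifier. Summing its energy over the standard basis and using (4),
$$\|v\|_1\cdot n_0\Lambda/2\le2\cdot n_0k\cdot2n_0\Lambda,$$
so $\|v\|_1\le8n_0k$. If $v_i=0$, its energy at $x$ is at most $32n_0^2k<\Lambda/4\le f_{\mathcal G}(x)/2$, a contradiction. ∎

The next lemma shows that no choice of weights makes more than $D$ directions unexpectedly small. Let $\operatorname{tail}(w)$ be the sum of all entries of $w$ other than the $h$ largest.

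**Lemma 4.2 (Few small directions).** *Except with negligible probability, for every $w\in\mathbb R^m_{\ge0}$ the $D$-th smallest eigenvalue of $\mathbf M(w)$ is at least $\operatorname{tail}(w)/16$.*

*Proof.* Let $\mathbf A_I$ be the matrix formed by a set $I$ of $h$ rows, and let $\mathbf U\in\mathbb R^{n_0\times D}$ have orthonormal columns. Condition on the spikes. By (G1) and (G2), $\|\mathbf A_I\mathbf U\|_F^2\ge hD/4$ except with probability $e^{-hD/4}$.

The set of such $\mathbf U$ has a $\zeta$-net in operator norm of size at most $(3/\zeta)^{n_0D}$, where we take $\zeta=1/(8\sqrt{n_0\Lambda})$. Since $h\log m+n_0D\log(3/\zeta)=o(hD)$, we can take a union bound over all $I$ and the net. By (4), passing to the nearest net point changes $\|\mathbf A_I\mathbf U\|_F$ by at most $\sqrt h/4$. Hence $\|\mathbf A_I\mathbf U\|_F^2\ge hD/16$ for all $I$ and $\mathbf U$.

Sort the weights as $w_{(1)}\ge w_{(2)}\ge\cdots$ and split the rows into consecutive sets of size $h$. Then
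$$\operatorname{tr}(\mathbf U^\top\mathbf M(w)\mathbf U)\ge\frac{hD}{16}\sum_{1\le l\le m/h}w_{(lh)}\ge\frac D{16}\operatorname{tail}(w).$$
Take $\mathbf U$ to consist of eigenvectors for the $D$ smallest eigenvalues. ∎

### 4.2 Revealing Information

We will answer queries using only information obtained from two operations.

- **Opening level $s$** reveals $\mathbf G_s$, the set of rows of level $s$, and their vectors $g_j,\xi_j$. Levels are opened in increasing order. Rows of unopened levels are *hidden*.
- **Probing $z$** reveals $z^\top\mathbf G_s$ for all $s$ and $\langle z,a_j\rangle$ for all $j$. Here $z$ is a unit vector, orthogonal to all earlier probes and determined by the history.

The *history* consists of the algorithm's coins and everything revealed so far. The schedule of operations will be fixed in advance, with at most $p=2X^4$ probes. Let $\mathbf Z$ have the probes made so far as its columns, and let $\mathbf P=\mathbf I-\mathbf Z\mathbf Z^\top$.

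**Lemma 4.3 (Conditional law).** *Consider a point in the schedule at which exactly the levels below $t$ are open.*

*(a) Given the history, all levels, and all $g_j$, each hidden row has law $N(\mathbf Z\mathbf Z^\top a_j,\rho_j\mathbf P)$.*

*(b) Given the history, the levels of the hidden rows are independent. If $t\le T$, then outside a negligible set of histories, each hidden row has level greater than $t$ with conditional probability in $[\theta/2,2\theta]$.*

*Proof.* Let $\mathcal O$ consist of the coins and the data of the opened levels. Let $\boldsymbol\Gamma$ be the matrix whose columns are those of $\mathbf G_t,\dots,\mathbf G_{T+1}$ and the hidden $\xi_j$. Condition on $\mathcal O$, all levels, and all $g_j$. Then $\boldsymbol\Gamma$ is standard Gaussian, and each probe $z_l$ is a function of $z_1^\top\boldsymbol\Gamma,\dots,z_{l-1}^\top\boldsymbol\Gamma$.

By rotation invariance and induction on $l$, the matrix $\mathbf Z^\top\boldsymbol\Gamma$ is standard Gaussian. Moreover, given this matrix, $\mathbf P\boldsymbol\Gamma$ is distributed as $\mathbf P$ times a fresh standard Gaussian matrix. This proves (a). It also shows that, given $\mathcal O$, the matrix $\mathbf Z^\top\boldsymbol\Gamma$ is independent of the hidden levels and the hidden $g_j$.

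The history is equivalent to $\mathcal O$ together with the matrices $\mathbf B_s=\mathbf Z^\top\mathbf G_s$ for $s\ge t$ and the vectors
$$b_j=\mathbf Z^\top\xi_j+\sqrt{\Lambda/d}\;\mathbf B_{s(j)}g_j\qquad(j\text{ hidden}).$$
Given $\mathcal O$ and the $\mathbf B_s$, the hidden levels are independent, each with its prior law conditioned on $s(j)\ge t$. Given the levels as well, the $b_j$ are independent with laws $N(0,\boldsymbol\Sigma_{s(j)})$, where $\boldsymbol\Sigma_s=\mathbf I+\frac\Lambda d\mathbf B_s\mathbf B_s^\top$. By Bayes' rule the levels remain independent given the history. The prior probability of $s(j)=s$ is reweighted by the density of $N(0,\boldsymbol\Sigma_s)$ at $b_j$.

By (G3) and (G4), except with negligible probability,
$$\Big\|\frac{\boldsymbol\Sigma_s}{1+\Lambda}-\mathbf I\Big\|=O(\sqrt{p/d})\qquad\text{and}\qquad\|b_j\|^2=O(p(1+\Lambda))$$
for all $s\ge t$ and all hidden $j$. In that case each of these log-densities differs from the log-density of $N(0,(1+\Lambda)\mathbf I)$ at $b_j$ by $O(p\sqrt{p/d})=O(X^{-1/2})$. The prior conditional probability of $s(j)>t$ is $\theta$, so (b) follows. ∎

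### 4.3 Simulating the Oracle

Once the queries of round $t\in[T]$ have been chosen, open level $t-1$. Then process each query $w$ as follows, where $w^\circ$ denotes $w$ with the entries of the still hidden rows set to zero.

1. Make $D$ probes so that the span of $\mathbf Z$ contains orthonormal eigenvectors for the $D$ smallest eigenvalues of $\mathbf M(w^\circ)$.
2. Let $\hat a_j=a_j$ for opened rows and $\hat a_j=\mathbf Z\mathbf Z^\top a_j$ for hidden rows. Set $\widehat{\mathbf M}=\sum_jw_j\hat a_j\hat a_j^\top$ and $\mathbf Q=\widehat{\mathbf M}^\dagger$.
3. Probe orthonormal eigenvectors for the $D$ largest eigenvalues of $\mathbf P\mathbf Q\mathbf P$ on the range of $\mathbf P$.
4. Let $\hat\ell_j=a_j^\top\mathbf Qa_j$ for opened rows. For hidden rows, using the updated $\mathbf Z$ and $\mathbf P$, let
$$\hat\ell_j=\|\mathbf Q^{1/2}\mathbf Z\mathbf Z^\top a_j\|^2+(1+\Lambda)\operatorname{tr}(\mathbf P\mathbf Q).$$
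5. If $w$ has at most $n_0$ nonzero entries, answer with the indicator of its support. Otherwise answer $\tilde\sigma_j=(1+\delta/2)w_j\hat\ell_j$.

All answers, and hence all queries, are functions of the history. The total number of probes is $2DTq\le p$.

**Lemma 4.4.** *With probability $1-o(1)$, all the answers are valid for a $\delta$-oracle.*

*Proof.* Fix a query $w$. If its support has at most $n_0$ rows, these are linearly independent and the answer is exact. Otherwise $\mathbf M(w)$ is invertible, and we argue in two steps.

*Step 1: $\widehat{\mathbf M}$ approximates $\mathbf M(w)$.* Let $W=\operatorname{tail}(w)$. The query was fixed before level $t-1$ was opened. By Lemma 4.3(b), outside a negligible set of histories, each row remains hidden with conditional probability at most $2\theta$. A union bound and Markov's inequality show that, except with probability $2\theta h+2\sqrt\theta$:

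- none of the $h$ heaviest rows remains hidden, and
- the rows that remain hidden have total weight at most $\sqrt\theta\,W$.

Then $\operatorname{tail}(w^\circ)\ge W/2$. With $\mathbf P$ as it stands after item 1, Lemma 4.2 gives
$$x^\top\mathbf M(w)x\ge x^\top\mathbf M(w^\circ)x\ge\frac W{32}\|\mathbf Px\|^2\quad\text{for all }x.$$
Together with (4), this yields
$$\sum_jw_j\langle a_j-\hat a_j,x\rangle^2\le\sqrt\theta\,W\cdot2n_0\Lambda\,\|\mathbf Px\|^2\le64X^{-7}\,x^\top\mathbf M(w)x .$$
By the triangle inequality, $\widehat{\mathbf M}=(1\pm o(\delta))\mathbf M(w)$ in the Loewner order. Hence $a_j^\top\mathbf Qa_j=(1\pm o(\delta))\ell_j(w)$ for every $j$.

*Step 2: $\hat\ell_j$ approximates $a_j^\top\mathbf Qa_j$ for hidden $j$.* Let $\mu$ be the smallest of the $D$ eigenvalues used in item 3, and let $Y=\|\mathbf Q^{1/2}a_j\|$. Apply Lemma 4.3(a) just before item 3. By (G2) and (G1),
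$$Y^2\ge\rho_j\mu D/4$$
except with probability $e^{-D/4}$.

Apply Lemma 4.3(a) again just after item 3. Now $\|\mathbf P\mathbf Q\mathbf P\|\le\mu$, so $Y$ is conditionally a $\sqrt{\rho_j\mu}$-Lipschitz function of a standard Gaussian vector. Its conditional second moment is
$$E_j=\|\mathbf Q^{1/2}\mathbf Z\mathbf Z^\top a_j\|^2+\rho_j\operatorname{tr}(\mathbf P\mathbf Q).$$
By (G3), except with negligible probability,
$$|Y-\sqrt{E_j}|\le(1+\log r)\sqrt{\rho_j\mu}\le\frac{2(1+\log r)}{\sqrt D}\,Y=o(\delta)\,Y .$$
Finally, $\hat\ell_j=(1\pm o(\delta))E_j$ by (4).

Thus $w_j\hat\ell_j=(1\pm o(\delta))\sigma_j(w)$ for all $j$, and the answer is valid. Over at most $X$ queries, the failure probabilities sum to $o(1)$. ∎

Define the actual oracle to give the simulated answer when it is valid, and the exact leverage scores otherwise. This is always a $\delta$-oracle.

**Lemma 4.5.** *Suppose a randomized algorithm makes $T$ rounds of $q$ calls to this oracle and outputs a set $J$ of hyperedges. The probability that $|J|\le k/2$ and every needle lies in a hyperedge of $J$ is $o(1)$.*

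*Proof.* By Lemma 4.4 we may analyze the run with simulated answers, in which $J$ is a function of the final history. At the end, the hidden rows are those of level at least $T$. Their number in a hyperedge is binomial with mean $r\theta^T=X/(k\theta)\ge X$. By the Chernoff bound, with probability $1-o(1)$ every hyperedge has at least $X/(2k\theta)$ of them.

If also $|J|\le k/2$, at least $X/(4\theta)$ hidden rows lie outside $J$. By Lemma 4.3(b), outside a negligible set of histories, each is independently a needle with probability at least $\theta/2$. The conditional probability that none is a needle is at most $e^{-X/8}$. ∎

*Proof of Theorem 1.* Place $b=\lfloor n/n_0\rfloor$ independent copies of the construction on disjoint sets of coordinates. There are $bk\le X^2n$ hyperedges. Leverage scores decompose over the copies, so we run a separate oracle for each.

Let $J$ be the support of the output sparsifier, or $\{i:\tau_i\ge1/2\}$ if the output is $\tau$. A correct output has $|J|\le2Kn\le4Kbn_0$. Choose a copy uniformly at random. The probability that the output is correct and $J$ contains more than $k/2$ hyperedges of this copy is at most $8Kn_0/k=o(1)$.

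The proof of Lemma 4.1 uses only test vectors supported on one copy. So with probability $1-o(1)$, every correct output covers all needles of the chosen copy. Apply Lemma 4.5 to this copy, treating the other copies and their oracles as part of the algorithm. The output is therefore correct with probability $o(1)$. Fixing the randomness of the construction gives a hypergraph and a valid oracle on which the algorithm succeeds with probability less than $2/3$. ∎

## 5 Dominating the Optimal Group Leverage Scores

### 5.1 The Iteration on Ordinary Hypergraphs

For an ordinary hypergraph, $\mathbf M(w)$ is a graph Laplacian. The score $\ell_j(w)$ of a pair $\{a,b\}$ is the weight of its hyperedge times the effective resistance $R(a,b)$. We use that $R$ is a metric, that adding edges cannot increase it, and that it is at most the energy of any unit flow. Also, $R(a,b)$ is at least the reciprocal of the weighted degree of $a$.

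*Proof of Theorem 3.* The associated matrix hypergraph has rank at most $r^2$. By Lemmas 1.2 and 1.4, and since $T\ge\log r$,
$$\tau_i^*/\tau_i\le2+n(r^{2/T}-1)=O(1+n\log r/T).$$
Also $\|\tau\|_1\le e^2\|\tau^*\|_1$, so the largest ratio is always $\Omega(1)$. It remains to construct a hypergraph with ratio $\Omega(n\log r/T)$.

*Construction.* Let
$$b=\lfloor(r-4)/2\rfloor,\qquad N=\lfloor(n-2b-1)/4\rfloor\ge n/8,\qquad\beta=\frac{\log(2b)}{2T}\le\frac12 .$$
The vertices are a hub $o$, two sets $A\ni s$ and $A'\ni s'$ of size $b$, and vertices $u_i,c_{i1},c_{i2},c_{i3}$ for $i\in[N]$. Any leftover vertices are attached to $o$ by pendant edges. We specify hyperedges of size two by their resistance, the reciprocal of their weight:

- Each $c_{il}$ is joined to $o$ with resistance $\beta$.
- The vertices $o,s,s'$ form a triangle whose edges have resistance $\beta/12$.
- Each other vertex of $A$ is joined to $s$, and each other vertex of $A'$ to $s'$, with resistance $\beta/(12N)$.

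Finally, for $i\in[N]$ add the hyperedge $V_i=\{u_i,c_{i1},c_{i2},c_{i3}\}\cup A\cup A'$ with weight $1$.

Hyperedges of size two appear at full weight in every feasible $w$. Hence for every feasible $w$,
$$R(v,v')\le2\beta\le1\qquad\text{for all }v,v'\in V_i\setminus\{u_i\}.\tag{5}$$

*The optimum.* Let each $V_i$ put weight $1/3$ on each pair $\{u_i,c_{il}\}$. Then $u_i$ is joined to $o$ by three paths of resistance $3+\beta$. The series and parallel rules give
$$R(u_i,o)=1+\frac\beta3,\qquad R(u_i,c_{il})=1+\frac{2\beta}{3+\beta}\ge1+\frac\beta2 .$$
For $v\in A\cup A'$ we have $R(u_i,v)\le R(u_i,o)+\beta/6=1+\beta/2$. Together with (5), this verifies (2). In this graph the only cycle through $\{s,s'\}$ is the triangle, so $\tau^*_{\{s,s'\}}=2/3$.

*The iterates.* We show that $R(s,s')\le34/N$ in every iteration $t\le T$. We use unit flows from $s$ to $s'$ that spread from $s$ over $A$, cross to $A'$, and gather at $s'$. Their energy inside $A$ and $A'$ is at most $2/N$.

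For $t=1$, the hyperedges $V_i$ put total weight $Nb^2/\binom{2b+4}2\ge N/15$ on pairs between $A$ and $A'$. Crossing in proportion to these weights gives $R(s,s')\le17/N$.

For $t\ge2$, let $\alpha$ be the weight between $u_i$ and $A$. By symmetry it does not depend on $i$, and it equals the weight between $u_i$ and $A'$. The weighted degree of $u_i$ is at most $1$, so $R(u_i,v')\ge1$ in every iteration. By (5),
$$R(u_i,v)\le(1+2\beta)R(u_i,v')\qquad\text{for }v,v'\in V_i\setminus\{u_i\}.$$
An iteration multiplies each weight in $V_i$ by the resistance of its pair and then normalizes. So the weights of any two pairs at $u_i$ stay within a factor $(1+2\beta)^T\le2b$ of each other. Averaging over $A$, each pair $\{u_i,c_{il}\}$ has weight at most $2\alpha$. The weighted degree of $u_i$ is therefore at most $8\alpha$.

In iteration $t-1$, the leverage scores of the pairs at $u_i$ sum to at least $1$. By (5), those of the other pairs of $V_i$ sum to at most $1$. So the weighted degree of $u_i$ in iteration $t$ is at least $1/2$, and $\alpha\ge1/16$. Sending flow $1/N$ through each $u_i$, in proportion to the weights, gives
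$$R(s,s')\le\frac2{N\alpha}+\frac2N\le\frac{34}N .$$

By (3), $\tau_{\{s,s'\}}\le e^2\cdot\frac{12}\beta\cdot\frac{34}N=O\big(T/(n\log r)\big)$, whereas $\tau^*_{\{s,s'\}}=2/3$. ∎

### 5.2 Arbitrary Oracle Algorithms

We construct many hypergraphs that a $\delta$-oracle need not distinguish, each giving optimal score $1$ to a different hyperedge.

*Proof of Theorem 4.* For the upper bound, apply Lemma 1.4 with $T=\lceil\delta^{-1}\log r\rceil$. The output has total at most $(1+\delta)e^\delta n'\le(1+5\delta)n'$. By Lemma 1.2, multiplying it by $2+5\delta n$ makes it dominate $\tau^*$.

For the lower bound, $\nu\ge n$ is immediate from any input whose rows span $\mathbb R^n$. So assume $\delta n$ exceeds a large constant. Let $N$ be the largest power of two with $2N\le n$, let $\gamma=\delta/3$, and let $B=\lfloor\gamma N/8\rfloor\ge2$.

Consider the $N^2$ sign vectors $\big((-1)^{\operatorname{Tr}(\alpha t+\beta t^3)}\big)_{t\in\mathbb F_N}$ for $\alpha,\beta\in\mathbb F_N$. By Weil's bound [LN97, Theorem 5.38], any two of them have inner product at most $2\sqrt N$ in absolute value. Let $\mathcal Y$ consist of $NB$ of these vectors.

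We work in $\mathbb R^N\oplus\mathbb R^N$, with bases $e_a$ and $e'_a$, and place $\mathcal Y$ in the first summand. Assign an index $a(y)\in[N]$ to each $y\in\mathcal Y$, using each index $B$ times. The hypergraph $\mathcal G_0$ has groups
$$\{e_a+e_b,\ e_a-e_b\}\quad(a<b),\qquad\qquad S_y=\Big\{\frac{2y}{\sqrt{\gamma N}},\ e'_{a(y)}\Big\}\quad(y\in\mathcal Y).$$
Fix $y\in\mathcal Y$. Exactly one row of each group $\{e_a\pm e_b\}$ is orthogonal to $y$. Obtain $\mathcal G_y$ by stretching all these rows by $\sqrt{1+\gamma}$.

We claim that $S_y$ has optimal score $1$ in $\mathcal G_y$. Put weight $1$ on each stretched row, on the first row of $S_y$, and on the second row of every other $S_{y'}$. Up to changing the signs of coordinates, the stretched rows contribute $1+\gamma$ times the Laplacian of the complete graph. So $\mathbf M(w)$ has eigenvalue $4/\gamma$ on $y$, eigenvalue $(1+\gamma)N$ on the rest of the first summand, and eigenvalue $B$ or $B-1$ on each $e'_a$. We check (2):

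- A stretched row has score $2/N$. Its partner has squared component $4/N$ along $y$, so its score is at most $\frac2{(1+\gamma)N}+\frac\gamma N\le\frac2N$.
- For $y'\ne y$, the first row of $S_{y'}$ has score at most $\frac4{\gamma N}+\frac4N\le\frac1B$. The second has score at least $1/B$.
- The rows of $S_y$ have scores $1$ and $1/(B-1)\le1$.

This proves the claim.

For every query, the leverage scores of $\mathcal G_y$ are within a factor $1+\gamma$ of those of $\mathcal G_0$. Since $(1+\gamma)^2\le1+\delta$, returning $1+\gamma$ times the leverage scores of $\mathcal G_0$ is a valid $\delta$-oracle for every $\mathcal G_y$. Under this oracle the distribution of the output $\tau$ does not depend on $y$.

For each $y$, with probability at least $2/3$, we have both $\tau_{S_y}\ge1$ and $\|\tau\|_1\le\nu$. Any one output satisfies this for at most $\nu$ choices of $y$. Therefore $\nu\ge\frac23NB=\Omega(\delta n^2)$. ∎
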